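# The Exact Order of Acceleration for Smooth Functions with Sector-Bounded Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, the dimension-free number of function and gradient evaluations needed to find a point with gradient norm at most $\epsilon$. The objective may be non-convex. Its gradient is $L$-Lipschitz and lies in the sector $[m,L]$ with $m\ge0$, and its derivatives up to some order $p\ge2$ are Lipschitz. Let $\kappa=L/m$, fix the Lipschitz constants and a bound $R$ on the initial distance to the minimizer, and let $\epsilon$ and $m$ be small. The complexity is of order $\min\{\epsilon^{-5/4},\kappa^{5/6}\}$ for $p=2$ and $\min\{\epsilon^{-1},\kappa^{3/4}\}$ for every fixed $p\ge3$, plus $\sqrt\kappa\log(mR/\epsilon)$ when $\epsilon<mR$. The upper bounds are attained by a deterministic method that places momentum inside a passive outer loop and does not use $m$, $R$, or $\epsilon$. The lower bounds hold for all randomized algorithms.

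## I. Introduction

Suppose that a continuously differentiable function $f:\mathbb R^n\to\mathbb R$ is to be minimized using its values and gradients. For $0\le m\le L$ and $L>0$, write $f\in\mathcal F_{m,L}$ if $f$ has a minimizer $x^*$ such that

$$
\langle x-x^*,\nabla f(x)\rangle\ge\frac{mL}{m+L}\|x-x^*\|^2+\frac1{m+L}\|\nabla f(x)\|^2\quad\text{for all }x. \tag{1}
$$

This sector condition compares each point only with $x^*$ and does not imply convexity. It is a standard hypothesis in the feedback analysis [1]–[3] of the momentum recursion

$$
y^k=x^k+\gamma(x^k-x^{k-1}),\qquad x^{k+1}=x^k+\beta(x^k-x^{k-1})-\alpha\nabla f(y^k), \tag{2}
$$

which includes gradient descent (GD, $\beta=\gamma=0$) and Nesterov's accelerated gradient method (NAG, $\beta=\gamma$). In [1], passivity is used to find parameters for which (2) drives the gradient to zero on $\mathcal F_{0,L}$, a class chosen because $m$ may be unknown or zero. That analysis does not address whether momentum can make the convergence faster.

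Starting within distance $R$ of $x^*$, GD finds a point with $\|\nabla f\|\le\epsilon$ in $O((LR/\epsilon)^2)$ steps, and in $O(\kappa\log(LR/\epsilon))$ steps, where $\kappa=L/m$. For smooth strongly convex functions, momentum replaces $\kappa$ by $\sqrt\kappa$ [4]. Without convexity, the known results are largely negative. In [5], GD is shown to have the best rate on $\mathcal F_{m,L}$ among linear time-invariant methods. It is also optimal under a restricted secant inequality with an error bound [6], and under the Polyak–Łojasiewicz inequality [7]. The accelerated rates in [8], [9] require further geometric conditions. Higher-order smoothness is known to help on general non-convex functions, where the exponents of $1/\epsilon$ are $7/4$ for Lipschitz Hessians and $5/3$ for Lipschitz third derivatives [10], [11]. Building on [12], these exponents were proved sharp for deterministic methods in [13] and for randomized methods in [14]–[16]. Finally, faster rates under the Minty condition, which (1) implies, are obtained in [17] by querying higher derivatives.

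This paper shows that the sector condition and higher-order smoothness together allow a first-order method to do better than either allows alone, and it finds the exact order of the gain. Throughout, $L$ also bounds the Lipschitz constant of the gradient. For $m=0$, the exponents $7/4$ and $5/3$ drop to $5/4$ and $1$. For $m>0$, the factor $\kappa$ drops to $\kappa^{5/6}$ and $\kappa^{3/4}$, and the logarithm is multiplied only by $\sqrt\kappa$. Neither randomization nor any further finite order of smoothness improves these bounds.

Section II defines the function class and the oracle model. Section III constructs the method and the hard instances and states the main results. Section IV compares them with earlier work, and Section V concludes. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Notation

Vectors carry the Euclidean norm, and derivatives carry the induced operator norm. The symbols $\lesssim$, $\gtrsim$, and $O(\cdot)$ hide absolute constants. Let $\log_+t=\max\{\log t,0\}$. If $m=0$, then $\kappa=\infty$ and $\sqrt\kappa\log_+(mR/\epsilon)$ is read as zero.

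### B. Function Class and Oracle Model

**Definition 1.** For an integer $p\ge2$ and a length $\varrho>0$, the class $\mathcal F^{p,\varrho}_{m,L}$ consists of all $C^p$ functions $f\in\mathcal F_{m,L}$ such that $\nabla^jf$ is Lipschitz with constant $L_j=L\varrho^{1-j}$ for $j=1,\dots,p$.

A *query* at $x$ returns $f(x)$ and $\nabla f(x)$. An algorithm chooses each query as a measurable function of a random seed and the earlier replies.

**Definition 2.** Given $R,\epsilon>0$, the complexity $\mathsf N_p$ is the least $N$ with the following property. In every dimension there is an algorithm that, for every $f\in\mathcal F^{p,\varrho}_{m,L}$ with $\|x^*\|\le R$, queries a point with $\|\nabla f\|\le\epsilon$ within $N$ queries with probability at least $1/2$.

The results are expressed through $\nu=\min\{p-1,2\}$ and

$$
r_*=\max\Big\{\Big(\frac{\epsilon}{L\varrho}\Big)^{\frac1{1+\nu}},\Big(\frac{mR^2}{L\varrho^2}\Big)^{\frac1{2+\nu}}\Big\},\qquad
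\mathcal N_1=\frac{R^2}{\varrho^2}\,r_*^{-2-\nu/2},\qquad
\mathcal N_2=\sqrt\kappa\,\log_+\frac{mR}{\epsilon}. \tag{3}
$$

Replacing $f$ by $f(\varrho x)/(L\varrho^2)$, and rescaling $m$, $R$, and $\epsilon$ accordingly, leaves these quantities unchanged. All lemmas and proofs therefore assume $L=\varrho=1$. If $r_*\le R$, then $mR^2\le r_*^{2+\nu}$ gives

$$
m\le r_*^\nu,\qquad\qquad \epsilon<mR\ \Longrightarrow\ r_*^{2+\nu}=mR^2\ \Longrightarrow\ \mathcal N_1=\frac R{r_*}\sqrt\kappa\ge\sqrt\kappa . \tag{4}
$$

The upper bound uses only two properties of $f$. First, (1) is equivalent to $\|\nabla f(x)-\frac{L+m}2(x-x^*)\|\le\frac{L-m}2\|x-x^*\|$, so

$$
\langle\nabla f(x),x-x^*\rangle\ge m\|x-x^*\|^2. \tag{5}
$$

Second, by Taylor's theorem, $f$ is regular in the following sense.

**Definition 3.** A $C^2$ function $F$ is *regular* if, for all $x$ and $h$, $\|\nabla^2F(x)\|\le1$ and

$$
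F(x+h)+F(x-h)-2F(x)\le h^{\mathsf T}\nabla^2F(x)h+\tfrac13\|h\|^{2+\nu}. \tag{6}
$$

### C. Control Interpretation

The controller $z^{k+1}=z^k-\alpha u^k$, with storage function $V_k=\|z^k-x^*\|^2$, satisfies

$$
V_k-V_{k+1}=2\alpha\Big(\langle u^k,z^k-x^*\rangle-\frac\alpha2\|u^k\|^2\Big). \tag{7}
$$

This identity is the passivity of the GD controller with feedthrough $D=\alpha/2$ [1]. In [1], $u^k$ is a gradient and momentum is added to the controller. Here the GD controller is kept, and momentum is used to compute a signal $u^k$ that dissipates more storage per query.

## III. Analysis

### A. The Momentum Loop

The first lemma converts a violation of convexity into a decrease of the function. This idea is due to [10].

**Lemma 1.** Let $F$ be regular, $\|v-u\|\le s$, $s^\nu\le\mu$, and

$$
F(v)<F(u)+\langle\nabla F(u),v-u\rangle-\frac\mu2\|v-u\|^2. \tag{8}
$$

Then $O(\mu^{-1/2})$ queries find a point $w$ with $F(w)\le\max\{F(u),F(v)\}-\mu s^2/6$.

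*Proof.* Let $d=\|v-u\|$, $\varphi(t)=F(u+t(v-u)/d)$, and $M=\max\{F(u),F(v)\}$. Let $\varphi''$ attain its minimum $-\theta$ over $[0,d]$ at $t_0$. By (8), $\mu<\theta\le1$. Since $\varphi(t)+\theta t^2/2$ is convex on $[0,d]$, it follows that $\varphi(t_0)\le M+\theta s^2/8$. By (6),

$$
\min_\pm\varphi(t_0\pm s)\le M-\tfrac38\theta s^2+\tfrac16s^{2+\nu}\le M-\tfrac5{24}\mu s^2 .
$$

Query a uniform grid on $[-s,2s]$, including the endpoints, with $\lceil3\sqrt{3/\mu}\,\rceil$ cells. On each cell, $\varphi$ lies at most $\mu s^2/24$ below its chord, because $\varphi''\le1$. The best grid point therefore has the required value. ∎

The next lemma combines this line search with NAG and the recursive regularization of [19], [20]. Its proof is in Appendix A.

**Lemma 2.** Let $F$ be regular, $0<s^\nu\le\mu\le1$, and $c_0=1/400$. There is a deterministic routine $\mathsf{Descend}(F,x,\mu,s)$ that makes $O(\mu^{-1/2})$ queries and returns a queried point $y$ satisfying at least one of

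- **(D)** $F(y)\le F(x)-c_0\mu s^2$;
- **(S)** $F(y)\le F(x)$ and $\|\nabla F(y)\|\le\mu s$.

### B. The Passive Outer Loop

Lemma 2 measures progress in function value, whereas the sector condition controls distance. To connect the two, let $Q(h)=\|h\|^{2+\nu}(1+\|h\|^2)^{-\nu/2}$. With $t=\|h\|$, differentiation gives $\nabla Q(h)=\lambda(t)h$, where $\lambda(t)=t^\nu(1+t^2)^{-\nu/2}\big(2+\nu/(1+t^2)\big)$. Hence

$$
\min\{t,1\}^\nu\le\lambda(t)\le4t^\nu,\qquad Q(h)\ge t^2-1. \tag{9}
$$

In the plane, $Q$ has a bounded Hessian and a Lipschitz derivative of order $1+\nu$. Since $Q$ is radial and Definition 3 involves only the span of $x$ and $h$, there is an absolute constant $H\ge3$ such that

$$
F_z(x)=\big(f(x)+Q(x-z)\big)/H
$$

is regular for every $z$, in every dimension.

**Definition 4.** Let $0<r\le1$. A point $a$ is an *$r$-anchor* at $z$ if

$$
F_z(a)\le F_z(z),\qquad\|\nabla F_z(a)\|\le r^{1+\nu},\qquad\|a-z\|\le2Hr .
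$$

A point $y$ is an *$r$-cut* at $z$ if $\nabla f(y)\ne0$ and $\langle\nabla f(y),z-y\rangle\ge r\|\nabla f(y)\|$.

Write $\hat g(y)=\nabla f(y)/\|\nabla f(y)\|$ and $C_1=33H^3$. By (9) and (5), an $r$-anchor $a$ and an $r$-cut $y$ satisfy

$$
\|\nabla f(a)\|\le C_1r^{1+\nu},\qquad\langle\hat g(y),z-x^*\rangle\ge r. \tag{10}
$$

The following lemma is the main step of the upper bound. Its query count does not depend on how far $f$ can decrease near $z$. The proof is in Appendix B.

**Lemma 3.** Let $f$ be regular and $\|\nabla f(z)\|\le1$. Given an $r$-anchor at $z$, a deterministic routine finds either an $(r/2)$-anchor or an $r$-cut at $z$ in $O(r^{-\nu/2})$ queries.

The *outer loop* starts at $z^0=0$ and takes one of two steps.

1. If $\|\nabla f(z^k)\|>1$, set $y=z^k-\frac12\nabla f(z^k)$ and $z^{k+1}=z^k-\frac16\hat g(y)$.
2. Otherwise, $z^k$ is a $1$-anchor at $z^k$. Apply Lemma 3 with $r=1,\frac12,\frac14,\dots$ until it returns an $r$-cut $y$. With $a$ the current $r$-anchor, set
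$$
u^k=r\,\hat g(y)+\frac{\nabla f(a)}{4HC_1r^\nu},\qquad z^{k+1}=z^k-\tfrac18u^k .
$$

**Lemma 4.** Let $f$ be regular and satisfy (5). A step of type 1 uses two queries and gives $V_k-V_{k+1}\ge1/36$. A step of type 2 that ends at scale $r$ uses $O(r^{-\nu/2})$ queries and gives

$$
V_k-V_{k+1}\gtrsim r^2+mr^{-\nu}\|a-x^*\|^2. \tag{11}
$$

*Proof.* For type 1, let $g=\nabla f(z^k)$. Then $\|\nabla f(y)-g\|\le\|g\|/2$, so $\langle\nabla f(y),z^k-y\rangle\ge\|g\|^2/4$ and $\|\nabla f(y)\|\le3\|g\|/2$. Thus $y$ is a $\frac16$-cut, and the claim follows from (10) and (7).

For type 2, the query counts from Lemma 3 form a geometric series. By (10) and (5), $\|u^k\|\le2r$ and

$$
\langle u^k,z^k-x^*\rangle\ge r^2+\frac{m\|a-x^*\|^2-2HC_1r^{2+\nu}}{4HC_1r^\nu}=\frac{r^2}2+\frac{m\|a-x^*\|^2}{4HC_1r^\nu}.
$$

Substitution into (7) with $\alpha=1/8$ gives (11). ∎

In particular, on steps of type 2 the map $z^k-x^*\mapsto u^k$ is output strictly passive with constant $1/8$, which exceeds the feedthrough $1/16$.

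A *refinement loop* handles very small gradients. Each of its rounds re-queries the point $x$ with the smallest gradient found so far and sets $g=\|\nabla f(x)\|/2$. The method stops if $g=0$. Otherwise, the round calls $\mathsf{Descend}(f,x,\mu,g/\mu)$ for $\mu=1,\frac14,\frac1{16},\dots$ as long as $\mu^{1+1/\nu}\ge g$. It ends early if a point with gradient norm at most $g$ is returned.

The complete method alternates between one query of the outer loop and one query of the refinement loop.

### C. Hard Instances

**Definition 5.** A *chain* of length $T$ is a function on $\mathbb R^T$ of the form

$$
\phi(y)=\tfrac12y^{\mathsf T}Ay-by_1+\sum_{i=1}^T\psi_i(y_i),
$$

where $A$ is symmetric and tridiagonal, $\psi_i\in C^\infty$, and $\psi_i'(0)=0$. It is *hard* if

- **(C1)** $\|\nabla^j\phi\|\le1/2$ everywhere for $2\le j\le p+1$;
- **(C2)** for some $m_1>m$ and some $y^*$ with $\|y^*\|\le R/2$, all $y$ satisfy $\langle\nabla\phi(y),y-y^*\rangle-\|\nabla\phi(y)\|^2\ge m_1\|y-y^*\|^2$;
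- **(C3)** $\|\nabla\phi(y)\|\ge4\epsilon$ whenever $y_T=0$.

**Lemma 5.** There is $c_p>0$, depending only on $p$, such that a hard chain of length $T\ge c_p(\mathcal N_1+\mathcal N_2)$ exists whenever $r_*\le c_p\min\{1,R\}$.

The construction, in Appendix C, uses the scalar potential of [12]. As in [13], the nonlinear sites are separated by long quadratic segments. Here the segments are also arranged so that the sector condition holds globally.

**Lemma 6.** If a hard chain of length $T$ exists, then $\mathsf N_p>T$.

The proof, in Appendix D, hides a randomly rotated chain under a small Gaussian polynomial. Its information recursion is in the spirit of the analysis of spiked random matrices in [21].

### D. Main Complexity Result

The two theorems are stated for general $L$ and $\varrho$.

**Theorem 1.** Let $p\ge2$, $f\in\mathcal F^{p,\varrho}_{m,L}$, $\|x^*\|\le R$, and $r_*\le\min\{1,R/\varrho\}$. The method of Section III-B, which is deterministic and depends only on $L$, $\varrho$, and $\nu$, queries a point with $\|\nabla f\|\le\epsilon$ within $O(\mathcal N_1+\mathcal N_2)$ queries.

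The proof is in Appendix E.

**Theorem 2.** There is an absolute constant $C$ and, for each $p\ge2$, a constant $c_p>0$ such that, whenever $r_*\le c_p\min\{1,R/\varrho\}$,

$$
c_p(\mathcal N_1+\mathcal N_2)\le\mathsf N_p\le C(\mathcal N_1+\mathcal N_2).
$$

*Proof.* Take $c_p\le1$ from Lemma 5. Lemmas 5 and 6 give the lower bound, and Theorem 1 gives the upper bound. ∎

Setting $\varrho=R$ in (3) gives the simplest form of the result.

**Corollary 1.** Let $\varrho=R$, and let $\kappa\le\infty$ and $LR/\epsilon$ exceed a constant depending on $p$. Up to factors depending only on $p$,

$$
\mathsf N_p\asymp\sqrt\kappa\,\log_+\frac{mR}\epsilon+
\begin{cases}\min\{(LR/\epsilon)^{5/4},\ \kappa^{5/6}\},&p=2,\\[2pt] \min\{LR/\epsilon,\ \kappa^{3/4}\},&p\ge3.\end{cases}
$$

## IV. Discussion

Table I expresses $\mathcal N_1$ in terms of the Lipschitz constants. Any fixed positive $L_2,\dots,L_p$ lie between the values given by two choices of $\varrho$, so the exponents of $\epsilon$ and $\kappa$ do not depend on the parametrization in Definition 1.

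**Table I.** The term $\mathcal N_1$ is the smaller of the two middle entries.

| Smoothness | Bound in $\epsilon$ | Bound in $m$ | Without a sector condition [10]–[16] |
|---|---|---|---|
| $p=2$ | $R^2L^{1/2}L_2^{3/4}\,\epsilon^{-5/4}$ | $\sqrt\kappa\,(L_2R/m)^{1/3}$ | $\epsilon^{-7/4}$ |
| $p\ge3$ | $R^2L^{1/2}L_3^{1/2}\,\epsilon^{-1}$ | $\sqrt\kappa\,(L_3R^2/m)^{1/4}$ | $\epsilon^{-5/3}$ |

For $m>0$, the price of non-convexity is thus an additive term that does not grow with the accuracy. By (5), the point found is within $\epsilon/m$ of the global minimizer.

The methods certified in [1] cannot attain these bounds. Both branches of the formula for the feedthrough in [1, Theorem 2] satisfy $D\ge\alpha/(2(1-\beta))$, so $D<1/L$ implies $\alpha/(1-\beta)<2/L$. For $f(x)=mx^2/2$ with $m>0$, the poles $z_1,z_2$ of (2) satisfy

$$
(1-z_1)(1-z_2)=\alpha m,\qquad(1-z_1)+(1-z_2)\ge1-\beta .
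$$

One pole therefore lies within $2\alpha m/(1-\beta)<4/\kappa$ of $1$.

The higher-order smoothness cannot be dropped. For large $\kappa$ and $LR/\epsilon$, take $\varrho$ to be a large constant times $\max\{\epsilon/L,R/\sqrt\kappa\}$. Theorem 2 then gives $\mathsf N_2\gtrsim\min\{(LR/\epsilon)^2,\kappa\}$, in agreement with the negative results of [5]–[7].

The proof of Theorem 1 uses only (5) and regularity. It therefore also covers functions with the stated smoothness that satisfy the restricted secant inequality ($m>0$) or the Minty condition ($m=0$).

Lemma 2 uses no sector condition at all. Let $f$ be regular with $\nu=2$, let $f(0)-\inf f\le\Delta$, and let $\epsilon\le1$. Repeated calls with $s=\epsilon^{1/3}$ and $\mu=s^2$ reach $\|\nabla f\|\le\epsilon$ in $O(\Delta\epsilon^{-5/3}+\epsilon^{-1/3})$ queries. This removes the logarithm that separates the upper bound of [10] from the lower bounds of [13], [16].

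## V. Closing Remarks

Momentum does accelerate the minimization of smooth functions with sector-bounded gradients. With the other constants fixed, the best possible dependence on the condition number is $\kappa^{5/6}$ for a Lipschitz Hessian and $\kappa^{3/4}$ for any higher finite order of smoothness. Passivity supplies the global progress, and momentum lowers the cost of each dissipative step.

These results concern query counts. The method uses function values, stores its inner iterates, and has large constants, so no claim is made about its practical speed. The lower bounds require high dimension. The case of an upper sector bound much smaller than the Lipschitz constant of the gradient is not resolved here.

## Appendix

### A. Proof of Lemma 2

Assume $F(x)=0$. Set $\delta=c_0\mu s^2$, $\mu_j=4^j\mu$, and $\ell=12$. Let $J$ be the least positive integer with $\mu_J\ge1$, so that $\mu_J\le4$.

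*The routine.* Put $h_0=F$ and $q_1=x$. For $j=1,\dots,J$, let

$$
h_j=h_{j-1}+\mu_j\|\cdot-q_j\|^2,\qquad\tau=\sqrt{\mu_j/\ell}.
$$

Then $\|\nabla^2h_j\|\le1+\frac83\mu_J\le\ell$. Stage $j$ runs (2) on $h_j$ from $x^{-1}=x^0=q_j$, with $\alpha=1/\ell$ and $\beta=\gamma=(1-\tau)/(1+\tau)$, for $\lceil3/\tau\rceil$ steps. Its last iterate is $q_{j+1}$. Finally, let $\bar u=q_{J+1}-\nabla h_J(q_{J+1})/\ell$. All the points $x^k$, $y^k$, and $\bar u$ are queried, which takes $O(\mu^{-1/2})$ queries.

If a queried point has $F\le-\delta$, return it. Otherwise, call a queried point *admissible* if it is within $s/2$ of $x$ and has $F\le\mu s^2/12$. If two admissible points satisfy (8), return the point given by Lemma 1. In both cases (D) holds.

In the remaining case, return $\bar u$. It must be shown that (S) holds. In this case every queried point has $F>-\delta$, and all admissible $u,v$ satisfy

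$$
h_j(v)\ge h_j(u)+\langle\nabla h_j(u),v-u\rangle+\frac{\mu_j}2\|v-u\|^2,\qquad 1\le j\le J. \tag{12}
$$

*One step.* In stage $j$, write $g=\nabla h_j(y^k)$ and $v^k=x^k+(\tau^{-1}-1)(x^k-x^{k-1})$. The recursion gives

$$
y^k=\frac{x^k+\tau v^k}{1+\tau},\qquad v^{k+1}=(1-\tau)v^k+\tau y^k-\frac\tau{\mu_j}g,\qquad h_j(x^{k+1})\le h_j(y^k)-\frac{\|g\|^2}{2\ell}.
$$

For any $u$, convexity of the squared norm and $\tau(v^k-y^k)=y^k-x^k$ then yield

$$
\begin{aligned}
h_j(x^{k+1})+\frac{\mu_j}2\|v^{k+1}-u\|^2\le{}&(1-\tau)\Big[h_j(y^k)+\langle g,x^k-y^k\rangle+\frac{\mu_j}2\|v^k-u\|^2\Big]\\
&+\tau\Big[h_j(y^k)+\langle g,u-y^k\rangle+\frac{\mu_j}2\|u-y^k\|^2\Big].
\end{aligned}
$$

Define $E_k(u)=h_j(x^k)-h_j(u)+\frac{\mu_j}2\|v^k-u\|^2$. By (12),

$$
E_{k+1}(u)\le(1-\tau)E_k(u)\quad\text{whenever }x^k,\ y^k,\ u\text{ are admissible}. \tag{13}
$$

*Admissibility.* Let $\rho_j=\sqrt{2\delta/\mu_j}$, so that $\sum_{j\le J}\rho_j+\rho_J=\sqrt{2c_0}\,s\le s/2$. Suppose inductively that $h_{j-1}(q_j)\le0$ and $\|q_j-x\|\le\sum_{i<j}\rho_i$. Then $q_j$ is admissible and $E_0(q_j)=0$.

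If $E_k(q_j)\le0$, then

$$
-\delta+\mu_j\|x^k-q_j\|^2+\frac{\mu_j}2\|v^k-q_j\|^2\le h_j(x^k)+\frac{\mu_j}2\|v^k-q_j\|^2\le h_j(q_j)\le0 .
$$

Thus $x^k$, $v^k$, and $y^k$ are within $\rho_j$ of $q_j$, and $\ell\|y^k-x^k\|^2\le\mu_j\|v^k-x^k\|^2\le8\delta$. If the stage has not ended, smoothness gives

$$
h_j(y^k)\le h_j(x^k)+\frac{\|g\|^2}{4\ell}+\frac{3\ell}2\|y^k-x^k\|^2\le\frac{h_j(y^k)-h_j(x^{k+1})}2+12\delta .
$$

Since $h_j(x^{k+1})>-\delta$, it follows that $h_j(y^k)\le25\delta\le\mu s^2/12$. Hence $x^k$ and $y^k$ are admissible, and (13) gives $E_{k+1}(q_j)\le0$. At the end of the stage,

$$
h_j(q_{j+1})\le h_{j-1}(q_j)\le0,\qquad\|q_{j+1}-q_j\|\le\rho_j, \tag{14}
$$

which completes the induction.

Moreover, $-\delta<h_J(\bar u)\le h_J(q_{J+1})-\frac\ell2\|\bar u-q_{J+1}\|^2$. Therefore $F(\bar u)\le0$ and $\|\bar u-q_{J+1}\|\le\rho_J$, so $\bar u$ is admissible.

*The gradient at $\bar u$.* Let $\Delta_j=h_j(q_{j+1})-h_j(\bar u)$, so that $\Delta_0\le\delta$. By (14), $h_j(\bar u)\le h_J(\bar u)\le h_{j-1}(q_j)$, which gives

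$$
\mu_j\|\bar u-q_j\|^2\le\Delta_{j-1}.
$$

In stage $j$, $E_0(\bar u)\le\Delta_{j-1}$. Thus (13) gives $\Delta_j\le e^{-3}\Delta_{j-1}$, and so $\Delta_j\le16^{-j}\delta$. Also, $\|\nabla h_J(\bar u)\|\le2\|\nabla h_J(q_{J+1})\|\le2\sqrt{2\ell\Delta_J}$. Since $4^{-J}\le\mu\le1$,

$$
\|\nabla F(\bar u)\|\le2\sqrt{2\ell\Delta_J}+2\sum_{j=1}^J\sqrt{\mu_j\Delta_{j-1}}\le(10+8)\sqrt{\mu\delta}\le\mu s .\qquad∎
$$

### B. Proof of Lemma 3

Write $F=F_z$, let $a$ be the given anchor, and set $C_2=(12H)^4$. By (9), with $t=\|x-z\|$,

$$
H\big(F(x)-F(z)\big)\ge-t-\tfrac12t^2+t^2-1\ge-\tfrac32 . \tag{15}
$$

Start with $x=a$. In each pass, set

$$
\Gamma=F(a)-F(x),\qquad s=\max\big\{r/2,\ (\Gamma/C_2)^{1/(2+\nu)}\big\},\qquad y=\mathsf{Descend}(F,x,s^\nu,s).
$$

By (15), $s\le1$, so the call is valid. Apply the first of the following cases that holds.

**Case 1:** (D) holds. Replace $x$ by $y$.

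**Case 2:** (S) holds and $t=\|y-z\|>2Hs$. By (9), $\lambda=\lambda(t)\ge s^\nu$, and hence

$$
\|\nabla f(y)-\lambda(z-y)\|\le Hs^{1+\nu}\le\lambda t/2 .
$$

Thus $\langle\nabla f(y),z-y\rangle\ge\lambda t^2/2$ and $\|\nabla f(y)\|\le3\lambda t/2$. Since $t/3\ge2s\ge r$, the point $y$ is an $r$-cut. Return it.

**Case 3:** (S) holds, $\|y-z\|\le2Hs$, and $s=r/2$. Then $y$ is an $(r/2)$-anchor. Return it.

**Case 4:** (S) holds, $\|y-z\|\le2Hs$, and $s>r/2$. Now $\Gamma=C_2s^{2+\nu}$, $\|y-a\|\le6Hs$, and $\|\nabla F(a)\|\le8s^{1+\nu}$. With $\mu'=C_2s^\nu/(36H^2)$,

$$
F(y)-F(a)-\langle\nabla F(a),y-a\rangle\le-(C_2-48H)s^{2+\nu}<-\frac{\mu'}2\|y-a\|^2 .
$$

The radius $s'=24Hs$ satisfies $(s')^\nu\le\mu'$. Lemma 1 therefore finds, in $O(s^{-\nu/2})$ queries, a point $w$ with $F(a)-F(w)\ge\mu'(s')^2/6=8\Gamma/3$. Replace $x$ by $w$.

Every pass that does not return increases $\Gamma$ by at least $c_0s^{2+\nu}$, and $\Gamma\le C_2s^{2+\nu}$ at the start of every pass. For each $i\ge0$, at most $16C_2/c_0+1$ passes therefore have $s\in[2^{i-1}r,2^ir)$. Each costs $O(s^{-\nu/2})$ queries, and summing over $i$ gives $O(r^{-\nu/2})$. ∎

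### C. Proof of Lemma 5

Two chains are constructed, and the longer is used.

*A chain for $\mathcal N_1$.* Let $c>0$ be small and then $C'$ large, both depending only on $p$. Set

$$
r=C'r_*,\quad\lambda=cr^\nu,\quad\sigma=r^{1-\nu},\quad K=\lceil r^{-\nu/2}\rceil,\quad B=\Big\lfloor\frac{R^2}{8r^2}\Big\rfloor,\quad T=BK .
$$

For small $c_p$, $r\le1$ and $B\ge R^2/(16r^2)$. Thus $T$ is at least a $p$-dependent multiple of $\mathcal N_1$.

Let $w_i=1$ if $K$ divides $i$, and $w_i=1/K$ otherwise. Put $\xi_0=0$ and $\xi_i=1-y_i/(r\sqrt{w_i})$. Define $\phi(y)=\lambda r^2\Psi(\xi)$, where

$$
\Psi(\xi)=\frac K2\sum_{i=1}^T(\xi_i-\xi_{i-1})^2+\sum_{l=1}^B\Upsilon(\xi_{lK}),\qquad\Upsilon'(t)=t\,q(t),\qquad q(t)=\frac{(1-t)^2}{1+(1-t)^2/\sigma^2}.
$$

Since $\Upsilon'(1)=0$, this is a chain. Write $t_l=\xi_{lK}$. Since $\sigma\ge1$, $q(t)\ge1/5$ whenever $|t-1|\ge1/2$.

*Verification of (C1).* With $v=(1-t)/\sigma$,

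$$
\Upsilon'(t)=\sigma^2\frac{v^2}{1+v^2}-\sigma^3\frac{v^3}{1+v^2}.
$$

Both fractions have bounded derivatives of every positive order, so $|\Upsilon^{(j+1)}|\le M_j\sigma^{3-j}$ for $j\ge1$, with $M_j$ depending only on $j$. Consequently, for $2\le j\le p$,

$$
\|\nabla^2\phi\|\le\lambda(4K^2+M_1\sigma^2)\le(16+M_1)c,\qquad\|\nabla^{j+1}\phi\|\le M_j\lambda r^{1-j}\sigma^{3-j}=M_jc .
$$

This gives (C1) for small $c$.

*Verification of (C2).* Let $y_i^*=r\sqrt{w_i}$, so that $\|y^*\|^2\le2Br^2\le R^2/4$. Since $\Upsilon'(t)=tq(t)$ with $0\le q\le\sigma^2$, the gradient has the form $\nabla\phi(y)=W(y)(y-y^*)$. The matrix $W(y)$ is symmetric and positive semidefinite, with norm at most $\lambda(4K^2+\sigma^2)\le1/2$. Hence

$$
\langle\nabla\phi,y-y^*\rangle-\|\nabla\phi\|^2\ge\tfrac12\langle\nabla\phi,y-y^*\rangle=\tfrac12\lambda r^2S,\qquad S=K\sum_i(\xi_i-\xi_{i-1})^2+\sum_lt_l^2q(t_l).
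$$

By the Cauchy–Schwarz inequality, entries of $\xi$ at most $K$ indices apart differ by at most $\sqrt S$. If $|t_l-1|\ge1/2$, then $|t_l|\le\sqrt{5S}$.

If some $t_l$ lies in $(1/2,3/2)$, let $l'$ be the first index with $t_{l'}>1/2$. Then $1/2<t_{l'-1}+\sqrt S\le(\sqrt5+1)\sqrt S$, so $t_l\le10\sqrt S$.

It follows that $|\xi_i|\le11\sqrt S$ for all $i$, and $\|y-y^*\|^2\le242Br^2S$. Thus (C2) holds with

$$
m_1=\frac\lambda{484B}\ge\frac{cr^{2+\nu}}{61R^2},
$$

which exceeds $m$ for large $C'$.

*Verification of (C3).* Suppose $y_T=0$, so that $t_B=1$. Let

$$
G=\frac{\|\nabla\phi(y)\|}{\lambda r}=\Big(\sum_i\frac{(\partial_i\Psi)^2}{w_i}\Big)^{1/2}.
$$

Put $d_l=t_l-t_{l-1}$ for $l\le B$, and $d_{B+1}=0$. Pair $\nabla\Psi$ with the vector $v_i=\max\{0,1-|i-lK|/K\}$, which satisfies $\sum_iw_iv_i^2\le3$. This gives

$$
|d_l-d_{l+1}+\Upsilon'(t_l)|\le\sqrt3\,G,\qquad1\le l\le B. \tag{16}
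$$

Suppose $\sqrt3\,G\le1/4000$, and let $l$ be the first index with $t_l\ge1/4$. Then $d_l>0$. If $t_l>1/2$, then $d_l\ge1/4$, and otherwise $\Upsilon'(t_l)\ge1/20$. In both cases $d_l+\Upsilon'(t_l)\ge1/20$.

Since $\Upsilon'\ge0$ on $[0,\infty)$, induction using (16) gives $d_{l+k}\ge1/20-k/4000\ge1/40$ for $1\le k\le100$. At each step $l+k\le B$, because $d_{B+1}=0$. Hence $t_{l+100}>2$.

At an index $l'$ maximizing $t_{l'}$, it follows that $d_{l'}\ge0\ge d_{l'+1}$ and $\Upsilon'(t_{l'})\ge2/5$. This contradicts (16). Therefore $\|\nabla\phi(y)\|\ge10^{-4}cr^{1+\nu}$, which is at least $4\epsilon$ for large $C'$.

*A chain for $\mathcal N_2$.* By (4), $\mathcal N_2\le\mathcal N_1$ unless $\log(mR/\epsilon)\ge1$, so assume the latter. Also by (4), $m\le c_p$. A variant of the quadratic in [4] is used. For small $c_p$,

$$
\omega=1-8\sqrt m\ge\tfrac12,\qquad T=\Big\lfloor\frac{\log(mR/\epsilon)}{16\sqrt m}\Big\rfloor\ge2 .
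$$

Let $8A$ be tridiagonal, with diagonal $(1,1+\omega^2,\dots,1+\omega^2,1)$ and off-diagonal entries $-\omega$. By Gershgorin's theorem, the spectrum of $A$ lies in $[8m,1/2]$. Direct multiplication shows that $(A^{-1})_{il}=8\omega^{|i-l|}/(1-\omega^2)$.

Let $\phi(y)=\frac12y^{\mathsf T}Ay-by_1$, with $b>0$ chosen so that $y^*=bA^{-1}\mathbf e_1$ has norm $R/2$. Then (C1) holds, and (C2) holds with $m_1=4m$. Put $Z=\sum_{i=0}^{T-1}\omega^{2i}\le1/(1-\omega^2)$. If $y_T=0$, then $y_T^*=-\langle A^{-1}\mathbf e_T,\nabla\phi(y)\rangle$, so

$$
\|\nabla\phi(y)\|\ge\frac{y^*_T}{\|A^{-1}\mathbf e_T\|}=\frac{R\,\omega^{T-1}(1-\omega^2)}{16Z}\ge4mR\,\omega^T\ge4\epsilon .
$$

The last step uses $\omega\ge e^{-16\sqrt m}$. This chain is hard, and $T\ge\mathcal N_2/32$. ∎

### D. Proof of Lemma 6

Constants $C$ in this proof may depend on the chain and on $p,m,R,\epsilon$, but not on $n$. Let $\zeta=\sqrt{1/4-m}$. Condition (C2) is equivalent to

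$$
\|\nabla\phi(y)-\tfrac12(y-y^*)\|\le(\zeta-4\theta)\|y-y^*\|
$$

for some $\theta>0$. Similarly, (1) with $L=1$ is implied by

$$
\|\nabla f(x)-\tfrac12(x-x^*)\|\le\zeta\|x-x^*\|\quad\text{for all }x. \tag{17}
$$

*Step 1: embedding.* Let $U\in\mathbb R^{n\times T}$ have orthonormal columns $u_1,\dots,u_T$. Set $\bar x=Uy^*$ and $\tilde\phi(y)=\phi(y)-\|y\|^2/4$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $\Lambda\ge1$, define

$$
\chi(x)=\chi_0(\Lambda^{-1}\log\|x\|),\qquad f_0(x)=\tfrac14\|x\|^2+\chi(x)\,\tilde\phi(U^{\mathsf T}x).
$$

For $\|x\|\le e^\Lambda$, $f_0$ equals $\Phi(x)=\phi(U^{\mathsf T}x)+\frac14\|x-UU^{\mathsf T}x\|^2$. For larger $x$, with $C$ independent of $\Lambda$,

$$
\|\nabla^j\chi\|\le C\Lambda^{-1}\|x\|^{-j}\quad(1\le j\le p+1),\qquad\|\nabla^j\tilde\phi(U^{\mathsf T}x)\|\le C\|x\|^{\max\{2-j,0\}}\quad(0\le j\le p+1).
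$$

By the Leibniz rule, $\nabla^jf_0$ differs from $\chi\nabla^j\Phi+(1-\chi)\nabla^j(\|x\|^2/4)$ by at most $C\|x\|/\Lambda$ for $j=1$, and by at most $C/\Lambda$ for $2\le j\le p+1$. Thus $\Lambda$ can be fixed so large that, everywhere,

$$
\|\nabla f_0(x)-\tfrac12(x-\bar x)\|\le(\zeta-3\theta)\|x-\bar x\|,\qquad\|\nabla^jf_0\|\le\tfrac34\quad(2\le j\le p+1). \tag{18}
$$

In particular, $\|\nabla f_0(x)\|\ge3\theta\|x-\bar x\|$. Enlarging $\Lambda$ if necessary and using (C1) and (C3),

$$
\|\nabla f_0(x)\|\ge\begin{cases}4\epsilon-|\langle u_T,x\rangle|,&\|x\|\le e^\Lambda,\\4\epsilon,&\|x\|>e^\Lambda.\end{cases} \tag{19}
$$

*Step 2: small perturbations stay in the class.* Let $f-f_0$ be smooth and compactly supported, with derivatives of orders $1,\dots,p+1$ bounded by $\delta$. Here $\delta\le\min\{\epsilon,1/4\}$ is small in terms of $\theta$ and $R$ only. The bounds in Definition 1 then hold. Since $f$ is coercive, it has a minimizer $x^*$, and $\|x^*-\bar x\|\le\delta/(3\theta)\le\min\{\theta,R/2\}$.

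Letting $x\to\bar x$ in (18) gives $\|\nabla^2f_0(\bar x)-\frac12I\|\le\zeta-3\theta$. Hence $\|\nabla^2f-\frac12I\|\le\zeta$ on the ball $\|x-\bar x\|\le\theta$, and integration from $x^*$ gives (17) on that ball. Outside the ball, (18) bounds the left side of (17) by

$$
\zeta\|x-x^*\|-3\theta^2+\delta+\delta/(3\theta)\le\zeta\|x-x^*\|.
$$

Thus $f\in\mathcal F^{p,1}_{m,1}$ and $\|x^*\|\le R$.

*Step 3: the random instance.* Approximate each $\psi_i$ in $C^{p+1}([-e^{2\Lambda},e^{2\Lambda}])$ by a polynomial whose derivative vanishes at $0$. This turns $\tilde\phi$ into a polynomial $P$ of some degree $d$, and

$$
P(U^{\mathsf T}x)=P(0)+\sum_{j=1}^d\langle S_j,x^{\otimes j}\rangle .
$$

Here $S_1=-bu_1$, $S_2$ is a combination of the $u_i\otimes u_l$ with $|i-l|\le1$, and $S_j$ for $j\ge3$ is a combination of the $u_i^{\otimes j}$. The coefficients do not depend on $n$ or $U$.

Let $U$ be uniformly distributed. Independently, let $G_j\in(\mathbb R^n)^{\otimes j}$ have independent standard Gaussian entries. Define

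$$
Y_j=S_j+\frac\eta{\sqrt n}G_j,\qquad f(x)=\tfrac14\|x\|^2+\chi(x)\Big(P(0)+\sum_{j=1}^d\langle Y_j,x^{\otimes j}\rangle\Big).
$$

The unit sphere has a $1/(2j)$-net with at most $(4j+1)^n$ points, and the operator norm of $G_j$ is at most twice its largest absolute value on $j$-tuples from this net. By a union bound, there is an event $\mathcal E$ of probability at least $0.9$ on which all these norms are at most $C\sqrt n$.

Choose the approximation fine enough, and then $\eta>0$ small enough, both independently of $n$, that Step 2 applies on $\mathcal E$.

*Step 4: the chain is learned one link at a time.* Let $n\ge2T$, fix the seed of an algorithm, and let $x^1,\dots,x^T$ be its queries. Let $\mathcal V_k=\operatorname{span}\{x^1,\dots,x^k\}$, with orthogonal projector $\pi_k$, and set

$$
\omega_k=\max_{i\ge k}\|\pi_ku_i\|^2 .
$$

It is claimed that $\mathbb E\,\omega_k\le C/n$ for $k\le T$.

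Regard $Y=(Y_j)$ and $S=(S_j)$ as vectors in the Euclidean space $\bigoplus_j(\mathbb R^n)^{\otimes j}$. Let $\Pi_k$ project onto the span of the product tensors having at most one factor outside $\mathcal V_k$, and let $\Pi_0=0$. These subspaces are nested. The reply at $x^k$ is determined by $x^k$ and $\Pi_kY$. Hence $Z_k=(\Pi_1Y,\dots,\Pi_kY)$ determines $\mathcal V_{k+1}$.

Orthogonal components of an isotropic Gaussian vector are independent. By induction, given $U$ and $Z_{k-1}$, the increment $(\Pi_k-\Pi_{k-1})Y$ is therefore Gaussian, with mean $(\Pi_k-\Pi_{k-1})S$ and covariance $(\eta^2/n)(\Pi_k-\Pi_{k-1})$.

For $1\le k<T$, obtain $S^{(k)}$ from $S$ by replacing $u_{k+1},\dots,u_T$ with zero. Let $\mathbb P_k$ be the law of $(U,Z_k)$, and let $\mathbb Q_k$ be its law when $S^{(k)}$ is used in place of $S$. The chain rule for relative entropy gives

$$
\mathrm{KL}(\mathbb P_k\|\mathbb Q_k)=\frac n{2\eta^2}\,\mathbb E\|\Pi_k(S-S^{(k)})\|^2\le Cn\,\mathbb E\,\omega_k. \tag{20}
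$$

To see the inequality, note that each term of $S-S^{(k)}$ is a product of $j\ge2$ vectors $u_i$, all with $i\ge k$. Its image under $\Pi_k$ is a sum of $j+1$ orthogonal products, each containing a factor $\pi_ku_i$.

Under $\mathbb Q_k$, given $u_1,\dots,u_k$ and $Z_k$, each $u_i$ with $i>k$ is uniform on the unit sphere of a subspace of dimension $n-k\ge n/2$, and $\pi_{k+1}$ is fixed. Let $g$ be a standard Gaussian vector in that subspace. Jensen's inequality, applied to the length of $g$, gives

$$
\mathbb E_{\mathbb Q_k}\exp\big(\tfrac n8\|\pi_{k+1}u_i\|^2\big)\le\mathbb E\exp\big(\tfrac14\|\pi_{k+1}g\|^2\big)\le2^{T/2}.
$$

The entropy inequality $\mathbb E_{\mathbb P}X\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^X$ and (20) now yield

$$
\tfrac n8\,\mathbb E\,\omega_{k+1}\le Cn\,\mathbb E\,\omega_k+\log(T2^{T/2}).
$$

Since $x^1$ is fixed, $\mathbb E\,\omega_1\le T/n$. The claim follows by induction, uniformly in the seed.

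*Step 5: conclusion.* With probability at least $1-C/n$, $\|\pi_Tu_T\|\le\epsilon e^{-\Lambda}$. On the intersection of this event with $\mathcal E$, (19) gives $\|\nabla f(x^k)\|\ge3\epsilon-\delta>\epsilon$ for every $k\le T$. Thus the probability that $\mathcal E$ occurs and the algorithm succeeds within $T$ queries is at most $C/n$. If $\mathsf N_p\le T$, some algorithm would make this probability at least $0.45$ in every dimension, which is impossible for large $n$. ∎

### E. Proof of Theorem 1

Let

$$
\bar m=c_0m/256,\qquad r_1=\max\{\epsilon^{1/(1+\nu)},\bar m^{1/\nu}\},\qquad\epsilon_1=r_1^{1+\nu}.
$$

By (4), $r_1\le r_*\le1$.

*Step 1: the outer loop reaches $\epsilon_1$ in $O(\mathcal N_1)$ queries.* Until it queries a point with $\|\nabla f\|\le\epsilon_1$, every anchor it uses has $r\gtrsim r_1$, by (10). The last, unfinished step therefore costs $O(r_1^{-\nu/2})$ queries. Let $n_k$ be the cost of completed step $k$.

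Suppose first that $r_*=\epsilon^{1/(1+\nu)}$, so that $r_1=r_*$. Lemma 4 gives $n_k\lesssim r_*^{-2-\nu/2}(V_k-V_{k+1})$ for both types of step. These costs sum to $O(\mathcal N_1)$, because $V_0\le R^2$. Moreover, $r_1^{-\nu/2}\le\mathcal N_1$, because $r_*\le R$.

Otherwise, $r_*^{2+\nu}=mR^2$. In a step of type 2, $m\lesssim r^\nu$ and $V_k\le2\|a-x^*\|^2+8H^2r^2$. Hence (11) gives $V_k-V_{k+1}\gtrsim r^2+mr^{-\nu}V_k$. With $\vartheta=(4+\nu)/(4+2\nu)<1$,

$$
\frac{V_k-V_{k+1}}{n_k}\gtrsim r^{2+\nu/2}+mV_k\,r^{-\nu/2}\ge(mV_k)^{\vartheta}.
$$

The last inequality follows by comparing $r$ with $(mV_k)^{1/(2+\nu)}$. Steps of type 1 also satisfy $(V_k-V_{k+1})/n_k\gtrsim(mV_k)^\vartheta$, since $mV_k\le1$. Consequently,

$$
\sum_kn_k\lesssim\int_0^{R^2}(mV)^{-\vartheta}\,dV\lesssim R^2(mR^2)^{-\vartheta}=\mathcal N_1 .
$$

Finally, $r_1^{-\nu/2}\lesssim\sqrt\kappa\le\mathcal N_1$ by (4).

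If $\epsilon_1=\epsilon$, the proof is complete. Otherwise $m>0$ and $\epsilon<\epsilon_1=\bar m^{1+1/\nu}\le mR$, so $\sqrt\kappa\le\mathcal N_1$ by (4).

*Step 2: a small gradient bounds the function gap.* Suppose $\|\nabla f(x)\|=2g$ with $0<g\le\epsilon_1$. It is claimed that

$$
\Delta:=f(x)-f(x^*)\le64g^2/m. \tag{21}
$$

Let $s=2g/m$. Then $s^\nu\le m$, and $\|x-x^*\|\le s$ by (5). If (21) fails, then $\mu=\Delta/s^2>16m\ge(4s)^\nu$, and

$$
f(x^*)-f(x)-\langle\nabla f(x),x^*-x\rangle\le-\Delta+ms^2<-\frac\mu2\|x-x^*\|^2 .
$$

Lemma 1 with radius $4s$ gives a point with value at most $f(x)-8\Delta/3<f(x^*)$. This is impossible, since (5) makes $x^*$ a global minimizer.

*Step 3: refinement.* In a round with $g>\epsilon_1$, every $\mu$ that is tried exceeds $\bar m$, so the round costs $O(\sqrt\kappa)$ queries.

In a round with $g\le\epsilon_1$, the power of $1/4$ lying in $[\bar m,4\bar m)$ is a permitted value of $\mu$. For this value, (D) would require a decrease of $c_0g^2/\mu>64g^2/m$, contrary to (21). The round therefore halves the gradient norm within $O(\sqrt\kappa)$ queries.

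After the outer loop reaches $\epsilon_1$, at most $2+\log_2(mR/\epsilon)$ rounds are needed to reach $\epsilon$, including the round then in progress. They cost $O(\mathcal N_1+\mathcal N_2)$ queries. Alternating the two loops doubles the count. ∎

## References

[1] S. Moalemi and J. R. Forbes, "A passivity-based analysis of first-order momentum-based methods," arXiv:2608.05492, 2026.

[2] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, 2016.

[3] V. Ugrinovskii, I. R. Petersen, and I. Shames, "Global convergence and asymptotic optimality of the heavy ball method for a class of nonconvex optimization problems," *IEEE Control Syst. Lett.*, 2022.

[4] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[5] L. Lessard and P. Seiler, "Direct synthesis of iterative algorithms with bounds on achievable worst-case convergence rate," *Amer. Control Conf.*, 2020.

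[6] C. Guille-Escuret, B. Goujaud, A. Ibrahim, and I. Mitliagkas, "Gradient descent is optimal under lower restricted secant inequality and upper error bound," arXiv:2203.00342, 2022.

[7] P. Yue, C. Fang, and Z. Lin, "On the lower bound of minimizing Polyak-Łojasiewicz functions," arXiv:2212.13551, 2022.

[8] O. Hinder, A. Sidford, and N. Sohoni, "Near-optimal methods for minimizing star-convex functions and beyond," *COLT*, 2020.

[9] J. Hermant, "Acceleration for Polyak-Łojasiewicz functions with a gradient aiming condition," arXiv:2602.10022, 2026.

[10] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "'Convex until proven guilty': Dimension-free acceleration of gradient descent on non-convex functions," *ICML*, 2017.

[11] H. Li and Z. Lin, "Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity," *J. Mach. Learn. Res.*, 2023.

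[12] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points II: First-order methods," *Math. Program.*, 2021.

[13] D. Zhou, "Sharp first-order lower bounds for higher-order smooth nonconvex optimization," arXiv:2606.05438, 2026.

[14] H. Zhou, M. Sugiyama, and T. Suzuki, "Finding stationary points under higher-order smoothness: Trapping algorithms and first-order lower bounds," arXiv:2610.02791, 2026.

[15] H. Zhang et al., "Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization," arXiv:2610.00245, 2026.

[16] H. Zhang et al., "Matching randomized first-order bounds for higher-order smooth nonconvex optimization," arXiv:2610.17074, 2026.

[17] T. Lin and M. I. Jordan, "Perseus: A simple and optimal high-order method for variational inequalities," arXiv:2205.03202, 2022.

[18] M. V. Solodov and B. F. Svaiter, "A hybrid projection-proximal point algorithm," *J. Convex Anal.*, 1999. The outer loop of Section III-B follows this work in turning an inexact proximal point into a separating hyperplane.

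[19] Z. Allen-Zhu, "How to make the gradients small stochastically: Even faster convex and nonconvex SGD," *NeurIPS*, 2018.

[20] G. Lan, Y. Ouyang, and Z. Zhang, "Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization," arXiv:2310.12139, 2023.

[21] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," *STOC*, 2018.
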